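# How soft can the spectrum of a matrix with independent entries be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Deng and Pato model "soft" spectra, whose number variance follows Taylor's law $aL+bL^2$, by multiplying a tridiagonal random matrix by one common random factor. We determine how much softness is possible without that factor. For every Hermitian tridiagonal matrix with independent entries, the number of eigenvalues in any fixed interval has variance at most twice its mean. Its generating function is bounded by that of a doubled Poisson variable with the same mean. Both bounds are optimal, and no assumption is made on the laws of the entries. For bandwidth $W$ the constant 2 becomes $2W$, and we construct examples showing that this order is correct. For matrices with independent entries supported on graphs from a given family, the ratio of variance to mean is uniformly bounded if and only if the family has bounded treewidth.

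## I. Introduction

Since the work of Wigner and Dyson, spectra have been compared through two statistics. The nearest-neighbor distribution (NND) measures short-range order. The number variance (NV), which is the variance $\Sigma^2$ of the number of levels in an interval holding $L$ levels on average, measures long-range order. It is logarithmic in $L$ for the Gaussian ensembles and equals $L$ for Poisson levels.

Xie, Deng and Pato [1] fitted Taylor's law $\Sigma^2=aL+bL^2$ to spectra extracted from texts, proteins and DNA, and called such spectra soft. Their model combines the tridiagonal $\beta$-ensemble [2], a random factor common to all entries [3], and random removal of levels [4]. The common factor produces the quadratic term. In the Poisson regime it also produces a power-law tail in the NND.

Could the model be improved by dropping this external source? The entries of the $\beta$-ensemble are independent, and their laws could be replaced by heavy-tailed, discrete or position-dependent ones. The band could also be widened. We prove three results that fix the limits of such changes.

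1. Independent entries and bandwidth $W\ge1$ force $\Sigma^2\le 2WL$ and a gap probability at most $e^{-L/2W}$. For tridiagonal matrices both constants are optimal (Theorem 1).
2. For $W\ge2$ and sufficiently small $b$, independent diagonal disorder can produce $\Sigma^2\ge bL^2$ at $L$ of order $W/b$, the largest order allowed (Theorem 2).
3. For general patterns of nonzero entries, the obstruction to softness is exactly bounded treewidth (Theorem 3).

The standard bound for arbitrary independent entries combines a rank inequality with a martingale (see [5]). It gives $\Sigma^2=O(n)$ for an $n\times n$ matrix, which says little when $L\ll n$. Estimates of Minami type [6, 7] apply to short intervals, but they involve the regularity of the entries instead of the true mean $L$. Klopp [8] obtains such estimates in one dimension from localization and a Wegner bound, by separating close eigenvalues into quasi-modes with disjoint supports. That idea is the closest precedent for our decomposition of the count.

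Much finer information is available for particular models. Examples are the logarithmic NV of the $\beta$-ensemble [9], compound Poisson limits for higher-rank disorder [10], and the recent Poisson limits for Bernoulli potentials [11] and Gaussian band matrices [12]. We know of no earlier bound $\Sigma^2\le CL$ that holds for all laws, sizes and intervals. In form, Theorem 1 resembles the Poisson bounds for aging renewal processes [13] and self-bounding functions [14]. Theorem 3 has a deterministic precedent in Colin de Verdière's work on eigenvalue multiplicities and treewidth [15].

Section II presents the ensembles and the theorems, and Section III applies them to the model of [1]. Section IV lists what remains open. Appendix A computes the NV of our example, and Appendix B proves the upper bound for graphs.

## II. Locally disordered ensembles

Throughout, $H$ is a random Hermitian $n\times n$ matrix and $I$ is a deterministic interval. We write $N$ for the number of eigenvalues in $I$, counted with multiplicity, and
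$$L=\mathbb EN,\qquad \Sigma^2=\operatorname{Var}N .$$
"Independent entries" refers to those on and above the diagonal. Bandwidth $W$ means that $H_{ij}=0$ for $|i-j|>W$.

By dominated convergence, it suffices to prove upper bounds for $I=(E-\delta,E+\delta)$. Then $N$ is the *index* of the form
$$q(\psi)=\|(H-E)\psi\|^2-\delta^2\|\psi\|^2, \tag{1}$$
that is, the largest dimension of a subspace on which $q$ is negative definite. The index is additive over direct sums of $q$-orthogonal subspaces. Restriction to a subspace of codimension $d$ lowers it by an amount between $0$ and $d$.

### A. Tridiagonal and band ensembles

Let $c$ be a positive integer. We say that $H$ has **range $c$** if:

- $H_{ij}=0$ for $|i-j|>c/2$;
- there are independent random elements $\omega_1,\dots,\omega_n$ such that each $H_{ij}$ is a function of those $\omega_t$ with $t\le i,j\le t+c-1$.

Thus each source of randomness acts on one $c\times c$ principal block. A matrix with independent entries and bandwidth $W\ge1$ has range $2W$: take $\omega_t=(H_{tj})_{j\ge t}$.

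**Theorem 1.** *If $H$ has range $c$, then for every interval and every $z\ge0$,*
$$\mathbb E z^N\le \exp\Big(\frac Lc\,(z^c-1)\Big). \tag{2}$$
*In particular,*
$$\Sigma^2\le cL,\qquad \mathbb P(N=0)\le e^{-L/c}. \tag{3}$$
*For every $c$ and $L>0$, there are matrices of range $c$ that come arbitrarily close to equality in (2) and (3). For $c=2$ they can be taken tridiagonal with independent entries.*

The right side of (2) is the generating function of $c$ times a Poisson variable of mean $L/c$.

*Proof.* Let $\mathcal F_t=\sigma(\omega_1,\dots,\omega_t)$. For $1\le t\le n$, let $F_t$ be the index of $q$ on vectors supported in $\{j<t\}$. Let $B_t$ be its index on vectors supported in $\{j\ge t+c\}$, and put $B_0=N$. Then
$$N=B_0\ge B_1\ge\dots\ge B_n=0 .$$

The restriction of $q$ to vectors supported in a set involves only the corresponding columns of $H$. Hence $F_t$ is $\mathcal F_{t-1}$-measurable, while $B_t$ is independent of $\mathcal F_t$. The two groups of columns have disjoint supports, so the two subspaces are $q$-orthogonal. Their sum has codimension at most $c$. Therefore
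$$F_t\le N-B_t\le F_t+c . \tag{4}$$

Fix $z>0$ and put $\alpha=z^c-1>-1$. For integers $j\ge1$ define
$$p_{t,j}=\mathbb P(N-B_t\ge j\mid\mathcal F_t),\qquad \tilde p_{t,j}=\mathbb P(N-B_t\ge j\mid\mathcal F_{t-1}),$$
and set
$$M_t=e^{\alpha\,\mathbb EB_t/c}\prod_{j\ge1}(1+\alpha p_{t,j})^{1/c}.$$
Then $M_0=e^{\alpha L/c}$ and $M_n=z^N$. We show that $M_t$ is a supermartingale.

By (4), $p_{t,j}=\tilde p_{t,j}$ except possibly for the $c$ indices $F_t<j\le F_t+c$. These indices are determined by $\mathcal F_{t-1}$. The conditional Hölder inequality for the corresponding $c$ factors gives
$$\mathbb E\Big[\prod_j(1+\alpha p_{t,j})^{1/c}\,\Big|\,\mathcal F_{t-1}\Big]\le\prod_j(1+\alpha\tilde p_{t,j})^{1/c}. \tag{5}$$

Next let $d_j=\tilde p_{t,j}-p_{t-1,j}$. This is nonnegative because $B_t\le B_{t-1}$. Both $B_{t-1}$ and $B_t$ are independent of $\mathcal F_{t-1}$, so
$$\sum_j d_j=\mathbb E[B_{t-1}-B_t\mid\mathcal F_{t-1}]=\mathbb EB_{t-1}-\mathbb EB_t . \tag{6}$$
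For $0\le p\le1$ and either sign of $\alpha$, we have $\alpha/(1+\alpha p)\le\alpha$. Thus
$$1+\alpha\tilde p_{t,j}\le(1+\alpha p_{t-1,j})\,e^{\alpha d_j}. \tag{7}$$
Equations (5)–(7) give $\mathbb E[M_t\mid\mathcal F_{t-1}]\le M_{t-1}$, which proves (2) for $z>0$. Letting $z\to0$ gives the gap bound. Putting $z=e^\theta$ and comparing the logarithms of the two sides to order $\theta^2$ gives the variance bound.

For optimality, take $I=(-\frac12,\frac12)$ and the direct sum of $r$ blocks
$$\begin{pmatrix}0&x_i\\x_i&0\end{pmatrix},$$
where the $x_i$ are independent, equal to $0$ with probability $L/2r$ and to $1$ otherwise. Then $N/2$ is binomial with parameters $r$ and $L/2r$, and equality is approached as $r\to\infty$. For general $c$, use blocks equal to $x_i$ times the $c\times c$ identity, with $\mathbb P(x_i=0)=L/cr$. ∎

### B. Thinned and limiting spectra

**Corollary.** *Fix $c$. Let $X$ be a stationary point process of unit density. Suppose that $X$ is a limit in distribution of spectra of matrices of range $c$, after deterministic continuous increasing changes of variable and, optionally, independent thinning. Then the count of $X$ in $(0,L)$ satisfies (2) and (3). Its nearest-neighbor spacing $S$ satisfies*
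$$\mathbb P(S>s)\le c^{-1}e^{1-s/c}\qquad(s\ge c). \tag{8}$$

*Proof.* Keeping each level with probability $f$ replaces $z$ by $1-f+fz$ and $L$ by $fL$. Convexity gives $(1-f+fz)^c-1\le f(z^c-1)$, so thinning preserves (2).

Let $N_\ell$ be the approximating counts in $(0,L)$. By stationarity, $X$ almost surely has no point at $0$ or $L$, so $N_\ell$ converges in distribution to the count of $X$. In particular $\mathbb E2^{-N_\ell}$ stays away from zero, and (2) with $z=\frac12$ shows that $\mathbb EN_\ell$ is bounded. By (2) again, $\mathbb Ez^{N_\ell}$ is bounded for every $z$. Uniform integrability now gives $\mathbb EN_\ell\to L$ and lets us pass to the limit in (2).

The gap probability of $X$ is $E_0(s)=\int_s^\infty\mathbb P(S>u)\,du$. Hence $c\,\mathbb P(S>s)\le E_0(s-c)\le e^{1-s/c}$. ∎

### C. The diluted ensemble

We now show that the factor $W$ is needed, even when only the diagonal is random. The construction uses zero modes created by vacancies in a bipartite lattice. Their relation to maximum matchings is well known; see [16].

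**Theorem 2.** *Let $W\ge2$ and $r\ge1$ be integers. There is a real symmetric matrix of bandwidth $W$, with deterministic off-diagonal entries and independent diagonal entries taking at most two values each, and an interval $I$, such that*
$$\Big|L-\frac r{4W-2}\Big|\le2W,\qquad \Sigma\ge\sqrt{\frac r{12}}-3W. \tag{9}$$
*The graph of its nonzero off-diagonal entries is planar. Consequently:*

*(a) $\liminf_{r\to\infty}\Sigma^2/L\ge(2W-1)/6$;*

*(b) for every $0<b\le1/2400$, one can choose $r$ so that $\Sigma^2\ge bL^2$ and $L\ge W/(50b)$.*

By Theorem 1, $\Sigma^2\ge bL^2$ is impossible for $L>2W/b$.

We use the following standard consequence of the Schur complement formula.

**(P)** Let $A$ and $\Delta$ be Hermitian with $\Delta\ge0$. As $\Lambda\to\infty$, the lowest $\dim\ker\Delta$ eigenvalues of $A+\Lambda\Delta$ converge to those of the compression of $A$ to $\ker\Delta$. The others tend to $+\infty$.

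*Proof of Theorem 2.* Put $m=W-1$ and take $r$ layers of $m$ sites. Couple layer $i$ to layer $i+1$ by a real $m\times m$ matrix $C_i$, with no other nonzero entries. Choose the entries of all the $C_i$ algebraically independent over $\mathbb Q$. Let $\epsilon_1,\dots,\epsilon_r$ be independent and uniform on $\{0,1\}$, and delete the first site of layer $i$ when $\epsilon_i=1$. Layer $i$ then has $m_i=m-\epsilon_i$ sites.

*The nullity.* The lattice is bipartite. A minor of the block joining even to odd layers is nonzero exactly when its rows and columns can be perfectly matched. The nullity therefore equals the number of sites left unmatched by a maximum matching.

A matching has some number $g_i$ of edges between layers $i$ and $i+1$, and the only constraints on these nonnegative integers are $g_{i-1}+g_i\le m_i$. If $g_1<\min(m_1,m_2)$, we may raise $g_1$ by one and, if necessary, lower $g_2$ by one. By induction, greedy matching from the left is optimal. Define
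$$u_0=0,\qquad u_i=(m_i-u_{i-1})_+,\qquad o_i=(u_{i-1}-m_i)_+ .$$
Here $u_i$ counts the sites of layer $i$ not matched to the left, and $o_i$ counts the sites of layer $i-1$ that are never matched. The nullity is
$$u_r+\sum_{i=1}^r o_i. \tag{10}$$
Appendix A shows that this variable satisfies (9).

*Making the lattice planar.* Suppose that $C=C'C''$ couples layers carrying vectors $\psi$ and $\psi'$. Insert two new layers, with successive couplings $C'$, $-\mathbf 1$, $C''$. The zero-energy equations on the new layers force their vectors to be $C''\psi'$ and $C'^{T}\psi$, in that order. The equations on the old layers then become the original ones. The nullity is thus unchanged, for every choice of deleted sites in the old layers.

Each $C_i$ is invertible, so it is a product of upper and lower bidiagonal matrices. Repeating the insertion makes every coupling bidiagonal. With the layers drawn as consecutive columns, no edges cross. With the sites numbered layer by layer, the bandwidth is at most $m+1=W$.

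*Replacing vacancies by a potential.* Choose $\delta>0$ below the modulus of every nonzero eigenvalue of the $2^r$ possible matrices. Instead of deleting a site, give it diagonal entry $\Lambda$. By (P), for large $\Lambda$ the count in $I=(-\delta,\delta)$ equals (10) in every configuration, and $\pm\delta$ are never eigenvalues.

Statement (a) follows from (9). For (b), put $K=\lfloor1/(2400b)\rfloor$ and $r=432KW^2$. Then (9) gives
$$\Sigma^2\ge9KW^2,\qquad 106KW\le L\le146KW .$$
Thus $\Sigma^2/L^2\ge1/(2400K)\ge b$. Since $K\ge1/(4800b)$, we also have $L\ge W/(50b)$. ∎

The quadratic lower bound extends to shorter intervals on average. Add small enough independent uniform variables to the diagonal. This leaves $N$ unchanged and makes the mean counting function continuous. Divide $I$ into $j$ intervals of mean count $L/j$. The standard deviations of their counts sum to at least $\Sigma$, so their average NV is at least $b(L/j)^2$.

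### D. Ensembles on graphs

For a finite graph $G$, let $\chi(G)$ be the supremum of $\Sigma^2/L$ over all Hermitian matrices with independent entries whose off-diagonal entries vanish outside the edges of $G$, and over all intervals with $L>0$. Theorem 1 says that $\chi(G)\le2$ for paths.

A *tree decomposition* of $G$ is a tree $T$ with a set $X_t$ of vertices, called a bag, at each node $t$. Every vertex and every edge must lie in some bag, and the nodes whose bags contain a given vertex must form a connected set. The *treewidth* $\operatorname{tw}(G)$ is the smallest possible value of $\max_t|X_t|-1$.

**Theorem 3.** *There is an absolute constant $C$ such that*
$$\chi(G)\le C\,(\operatorname{tw}(G)+1). \tag{11}$$
*Conversely, $\chi(G)\to\infty$ as $\operatorname{tw}(G)\to\infty$, even if only diagonal entries may be random. Thus $\chi$ is bounded on a family of graphs if and only if the family has bounded treewidth.*

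Bandwidth $W$ implies treewidth at most $W$. Theorem 2(a) therefore shows that the linear growth in (11) cannot be improved.

*Proof.* The bound (11) is proved in Appendix B.

For the converse, fix $W\ge2$. Choose $H$ from Theorem 2 with $\Sigma^2/L\ge W/5$, and let $P$ be its planar graph. Robertson and Seymour [17] proved that, for each planar $P$, every graph of sufficiently large treewidth contains $P$ as a minor. Such a graph $G$ has disjoint connected vertex sets $U_v$, indexed by the vertices of $P$, with an edge between $U_u$ and $U_v$ whenever $uv$ is an edge of $P$.

Let $\Delta$ be the direct sum of the graph Laplacians of the sets $U_v$ and of the identity on the remaining vertices. The vectors $\mathbf 1_{U_v}/\sqrt{|U_v|}$ form an orthonormal basis of $\ker\Delta$. Define a symmetric matrix $A$ on $G$ as follows:

- put $|U_v|H_{vv}$ on the diagonal at one vertex of each $U_v$;
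- for each edge $uv$ of $P$, put $\sqrt{|U_u||U_v|}\,H_{uv}$ on one edge between $U_u$ and $U_v$;
- set all other entries to zero.

The compression of $A$ to $\ker\Delta$ is $H$. There are finitely many configurations, and the endpoints of $I$ are never eigenvalues of $H$. By (P), for large $\Lambda$ the matrices $A+\Lambda\Delta$ and $H$ have the same count in $I$. Hence $\chi(G)\ge W/5$. ∎

## III. Applications

### A. The disordered β-ensemble

In the long-spectrum limit used in [1], the conditional density is $\sqrt\xi/\mathbb E\sqrt\xi$, where $\xi$ has the gamma law with shape $\bar\xi$. The law of total variance gives
$$\Sigma^2\ge bL^2,\qquad b=\frac{\bar\xi\,\Gamma(\bar\xi)^2}{\Gamma(\bar\xi+\frac12)^2}-1>0 .$$
By the Corollary, this process is not a limit of spectra of any fixed range, with or without thinning, however weak the disorder. The same holds for any stationary process of unit density with a power-law NND tail, by (8). Both signatures of softness in [1] are therefore out of reach of independent tridiagonal entries.

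Theorem 1 also locates the quadratic term at finite size. Suppose that a tridiagonal matrix has independent entries conditionally on an external variable $\xi$. Then, for every interval,
$$0\le\Sigma^2-\operatorname{Var}\big(\mathbb E[N\mid\xi]\big)\le2L .$$
Apart from at most $2L$, the whole NV comes from the response of the mean count to $\xi$.

### B. The range of the source

A matrix of range $c$ that reproduces $\Sigma^2=aL+bL^2$ at a given $L$ must have
$$c\ge a+bL .$$
For example, the fit for the protein A2ASS6 in Table II of [1] has $a=1$ and $\bar\xi=2.441$, so $b\approx0.107$. No tridiagonal ensemble with independent entries can follow that curve as far as $L=10$.

Theorem 3 shows that changing the geometry helps only if it makes the treewidth large. Trees of arbitrary degrees and strips of fixed width obey a linear bound. Square boxes of growing side do not, provided their deterministic hopping amplitudes may be chosen freely.

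## IV. Conclusion

For tridiagonal matrices with independent entries, the softest possible count, as measured by the variance or the generating function, is doubled Poisson. For small $b$, reaching $\Sigma^2\ge bL^2$ with independent entries requires bandwidth of order $bL$, and that order is attained. These statements concern fluctuations around the ensemble mean. They do not exclude an apparent Taylor law caused by a nonconstant mean density that has not been unfolded.

Two constants remain undetermined. For independent entries of bandwidth $W\ge2$, the optimal ratio $\Sigma^2/L$ lies between $(2W-1)/6$ and $2W$. For tridiagonal matrices with purely diagonal disorder, it lies between $1.2$ and $2$. To see the lower bound, take a chain of odd length with unit hopping and vacate the odd sites independently. With $Y$ vacancies the nullity is $|Y-1|$. When $Y$ approaches a Poisson variable of mean 3, the ratio tends to about $1.23$.

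## Appendix A: Number variance of the diluted ensemble

Let $N$ be the variable (10). Put
$$D=4m+2=4W-2,\qquad y_i=2u_i-m+\tfrac12,\qquad \eta_i=1-2\epsilon_i .$$
The $\eta_i$ are independent uniform signs, and $y_{i-1}$ depends only on the earlier ones. Since $0\le u_i\le m$, we have $|y_i|\le D/4$ and $o_i\in\{0,1\}$.

If $o_i=0$, then $y_i=\eta_i-y_{i-1}$. If $o_i=1$, then $u_{i-1}=m$ and $\epsilon_i=1$, so that $\eta_i-y_{i-1}=-(m+\frac32)$ and $y_i=-(m-\frac12)$. In both cases,
$$y_i^2+Do_i=(\eta_i-y_{i-1})^2, \tag{A1}$$
$$y_i^4+D\Big(\frac{D^2}8+2\Big)o_i=(\eta_i-y_{i-1})^4. \tag{A2}$$

Summing (A1) gives
$$N=\frac rD-Z+R,\qquad Z=\frac2D\sum_{i=1}^r\eta_iy_{i-1},\qquad R=u_r+\frac{y_0^2-y_r^2}D .$$
Here $\mathbb EZ=0$ and $|R|\le2W$, which proves the first part of (9). The same sum shows that $D\,\mathbb E\sum_i o_i\ge r-D^2/16$.

Now sum (A2) and take expectations. Since $D\ge6$,
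$$6\sum_{i=1}^r\mathbb Ey_{i-1}^2\ge\Big(\frac{D^2}8+2\Big)\Big(r-\frac{D^2}{16}\Big)-r-\frac{D^4}{256}\ge\frac{D^2r}8-\frac{D^4}{64}.$$
The terms of $Z$ are orthogonal, so
$$\operatorname{Var}Z=\frac4{D^2}\sum_{i=1}^r\mathbb Ey_{i-1}^2\ge\frac r{12}-\frac{D^2}{96}\ge\frac r{12}-W^2 .$$
Hence $\Sigma\ge\sqrt{\operatorname{Var}Z}-2W\ge\sqrt{r/12}-3W$.

## Appendix B: Number variance on graphs

We use two known inequalities for independent variables.

- **Van den Berg–Kesten–Reimer** ([18], Theorem 6). Say that a set of variables *certifies* a Borel event if their values force the event, whatever the other values are. The probability that $j$ events are certified by $j$ disjoint sets of variables is at most the product of their probabilities.
- **Efron–Stein** ([14], Theorem 3.1). If $Y$ is a square-integrable function of independent groups of variables, and $Y_a$ does not depend on group $a$, then $\operatorname{Var}Y\le\sum_a\mathbb E(Y-Y_a)^2$.

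Take a tree decomposition $T$ with bags of size at most $k=\operatorname{tw}(G)+1$. By duplicating bags, we may assume that $T$ is rooted and each node has at most two children. Assign each entry $H_{ij}$ allowed by $G$ to one node whose bag contains $i$ and $j$. Below, $C$ denotes absolute constants.

**1. An almost additive count.** Let $S\subset T$ be connected. Call a vertex *internal* to $S$ if every bag containing it belongs to $S$. Let $V(S)$ be the space of vectors $\psi$ such that both $\psi$ and $H\psi$ are supported on internal vertices. Define
$$\nu(S)=\frac1{3k}\times\big(\text{index of }q\text{ on }V(S)\big).$$
This depends only on entries assigned to $S$, and it increases with $S$. Also $\nu(\{t\})\le1$ and $\nu(T)=N/3k$. We claim that if $S$ is split into connected parts $S_1,\dots,S_p$, then
$$0\le\nu(S)-\sum_a\nu(S_a)\le p-1. \tag{B1}$$

The spaces $V(S_a)$ are $q$-orthogonal subspaces of $V(S)$. It suffices to show that their sum has codimension at most $3k(p-1)$. Each of the $p-1$ cut edges $tt'$ has a separator $X_t\cap X_{t'}$ of size at most $k$. Require $\psi\in V(S)$ to vanish on all separators, which is at most $k(p-1)$ conditions. Then $\psi=\sum_a\psi_a$, with $\psi_a$ supported on vertices internal to $S_a$. Require also that $H\psi_a$ vanish on the separators of the cut edges meeting $S_a$, which is at most $2k(p-1)$ further conditions.

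Suppose now that $(H\psi_a)(v)\ne0$. Then $v$ lies in a bag of $S_a$ and in none of its separators, so it lies in no bag of another part. Hence $(H\psi)(v)=(H\psi_a)(v)\ne0$. This makes $v$ internal to $S$, and therefore to $S_a$. Thus $\psi_a\in V(S_a)$, proving (B1).

**2. Pruning.** Let $\phi$ be either $\nu$ or $\mathbb E\nu$, and let $K\ge1$. Any connected $S$ splits into some number $M$ of connected parts with $K\le\phi\le5K$, and at most one further connected part with $\phi<K$.

To see this, choose a lowest node whose remaining descendants, itself included, have $\phi\ge K$. Remove that set and repeat as long as possible. Each removed set consists of one node and at most two sets with $\phi<K$. By (B1) it has $\phi\le2K+3\le5K$. Applying (B1) to the resulting partition gives
$$MK\le\phi(S)\le(6M+1)K. \tag{B2}$$

**3. A second-moment bound.** If $\nu(S)\ge7jK$ for an integer $j\ge1$, then (B2) gives $j$ disjoint parts with $\nu\ge K$. By monotonicity, the entries of each part certify the event $\{\nu(S)\ge K\}$. Therefore
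$$\mathbb P(\nu(S)\ge7jK)\le\pi^j,\qquad \pi=\mathbb P(\nu(S)\ge K).$$
Put $\ell=\mathbb E\nu(S)$ and $K=\max(1,2\ell)$. Markov's inequality gives $\pi\le\ell/K\le\frac12$, and so
$$\mathbb E\nu(S)^2\le7K\ell+49K^2\sum_{j\ge1}(j+1)^2\pi^j\le C\ell(1+\ell). \tag{B3}$$

**4. The variance.** Let $\ell_0=\mathbb E\nu(T)$. If $\ell_0\le1$, then (B3) gives $\operatorname{Var}\nu(T)\le C\ell_0$.

Otherwise, prune $T$ with $\phi=\mathbb E\nu$ and $K=1$. This gives a deterministic partition into $p\le2\ell_0$ connected parts, each with $\mathbb E\nu\le5$. Mark the top node of each part, and the lowest common ancestors of all pairs of these nodes. There are at most $2p$ marked nodes. They include the root and are closed under taking lowest common ancestors.

Form a new partition from the marked singletons and the connected components of unmarked nodes. It has at most $6p$ parts $S_a$. Each lies inside an old part, so $\mathbb E\nu(S_a)\le5$. Each has at most three edges leaving it. For singletons this is clear. An unmarked component has one edge upward and at most one downward, since two downward edges would put a marked common ancestor inside it.

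Let $Y_a$ be the sum of $\nu$ over the components of $T\setminus S_a$. It does not depend on the entries assigned to $S_a$. By (B1),
$$0\le\nu(T)-Y_a\le\nu(S_a)+3 .$$
Efron–Stein and (B3) now give $\operatorname{Var}\nu(T)\le Cp\le 2C\ell_0$. In both cases, substituting $\nu(T)=N/3k$ yields $\Sigma^2\le CkL$, which is (11). ∎
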